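# How inhibition and slow adaptation raise spiking variability up to the Poisson level

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical results for the adaptive exponential integrate-and-fire neuron suggest that subthreshold adaptation and synaptic inhibition always make spiking more irregular. Here we prove such a law and identify its limit. We consider integrate-and-fire neurons driven by white noise, with a U-shaped current-voltage curve whose rising branch is at least as steep as its falling branch. This class contains the leaky, quadratic and exponential models. For every noise intensity, finite reset and threshold, and refractory period, lowering the mean input strictly increases the coefficient of variation (CV) of the inter-spike intervals whenever CV ≤ 1. The constant 1 is optimal: in every leaky or exponential neuron the CV crosses 1 exactly once and eventually returns to 1 from above. Two consequences follow for leaky and exponential neurons with CV < 1. First, every change of input that neither lowers the noise nor raises the spike rate increases the CV. For the exponential model this requires a reset at least three slope factors below the effective threshold. Second, in the full two-variable stochastic model, an adaptation current that is outward in all steady states of the averaged model increases the CV once it is sufficiently slow, its total strength being fixed.

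## Introduction

The irregularity of a spike train is usually summarized by the coefficient of variation (CV) of its inter-spike intervals (ISIs). Ladenbauer et al. (2014) computed this quantity for the adaptive exponential integrate-and-fire neuron over a wide range of fluctuating inputs. They concluded that a subthreshold adaptation current always raises the CV, and that synaptic inhibition does so too. Their explanation is that both lower the effective mean input without lowering its variance. The supporting formulas were derived for the perfect integrator, which has neither a leak nor a spike-generating current.

It is not evident that this explanation extends to more realistic neurons. Monotone dependence of the CV on the mean input has been described for the quadratic model with reset and threshold at infinity (Lindner et al. 2003; Vilela and Lindner 2009). In the leaky model, however, the CV can pass through a maximum (Barbieri and Brunel 2007; Vilela and Lindner 2009). The closest rigorous result is due to Vilela and Lindner (2009), who proved that the ISI variance of the leaky model increases with the noise when the spike rate is held constant. Theories for adapting neurons typically use weak adaptation or weak noise (Urdapilleta 2011; Shiau et al. 2015). To our knowledge, no general criterion decides whether a hyperpolarizing current makes a nonlinear neuron more or less regular.

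We show that the spike train itself supplies a criterion. For U-shaped current-voltage curves with a steeper rising branch, hyperpolarization increases the CV whenever the CV does not exceed the Poisson value 1. The proof uses no approximation. We interpolate between the neuron and a family of shrinking voltage windows, and determine the sign of the response on a window whose variability is exactly Poissonian. For the leaky and exponential models we then show that the bound 1 is optimal, and we treat synaptic inhibition and slow adaptation under the conditions given in Theorems 3 and 4.

## Materials and Methods

**Neuron model**

With the capacitance set to one, the membrane voltage $V$ and the adaptation current $w$ obey

$$dV=[f(V)+\mu-w]\,dt+\sigma\,dW,\qquad \tau_w\,dw=[a(V-E_w)-w]\,dt, \tag{1}$$

where $W$ is a Wiener process and $\sigma>0$. When $V$ reaches $V_s$, it is reset to $V_r<V_s$ and $w$ increases by $b$. Both variables are then held fixed for a time $T_{\rm ref}\ge0$. The voltages $V_r$ and $V_s$ are finite. We use two conditions on $f\in C^2(-\infty,V_s]$.

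**(U)** $f(V)\to\infty$ as $V\to-\infty$, and there is $V_*\le V_s$ such that $f'<0$ below $V_*$ and $f'>0$ above it.

**(A)** If $x\le V_*\le x'\le V_s$ and $f(x)=f(x')$, then $f(x'+t)\ge f(x-t)$ for $0\le t\le V_s-x'$.

Condition (U) is assumed throughout. Condition (A) says that spike initiation is at least as steep as the leak. It is vacuous if $V_*=V_s$. It also holds whenever $f'$ is convex. In that case $f(x'+t)-f(x-t)$ is convex in $t$ and vanishes at $t=0$, and its initial slope $f'(x)+f'(x')$ is nonnegative by the trapezoid inequality.

Both conditions therefore hold for the quadratic model, for the leaky (LIF) model $f=-g_L(V-E_L)$, and for the exponential (EIF) model

$$f(V)=-g_L(V-E_L)+g_L\Delta_T\,e^{(V-V_T)/\Delta_T},$$

where $g_L,\Delta_T>0$ and $V_T\le V_s$.

Until the last subsection of the Methods we set $w\equiv0$. Let $M$ and $\Sigma$ be the mean and standard deviation of the passage time from $V_r$ to $V_s$. The spike rate and the CV are

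$$r_\infty(\mu,\sigma)=\frac1{M+T_{\rm ref}},\qquad \mathrm{CV}(\mu,\sigma)=\frac{\Sigma}{M+T_{\rm ref}}.$$

**ISI moments**

Let $D=\sigma^2/2$. We multiply all times by $D$, so that the drift becomes $F=(f+\mu)/D$. Define

$$K(x,y)=e^{-\int_x^yF},\qquad u(y)=\int_{-\infty}^yK(x,y)\,dx,\qquad \tilde u(x)=\int_x^{V_s}K(x,y)\,dy,\qquad \xi=u\tilde u.$$

Then

$$u'=1-Fu,\qquad \tilde u'=F\tilde u-1,\qquad \xi'=\tilde u-u. \tag{2}$$

Let $\langle g\rangle_y$ be the average of $g$ with respect to the density $K(\cdot,y)/u(y)$ on $(-\infty,y)$. For $g$ of at most polynomial growth, $k=\langle g\rangle$ is the only solution of $k'=(g-k)/u$ with at most polynomial growth at $-\infty$.

For $x<y$, the value $\langle g\rangle_y$ is a convex combination of $\langle g\rangle_x$ and the values of $g$ on $[x,y]$. We call this the *mixing rule*. The *mirror average*, with density $K(x,\cdot)/\tilde u(x)$ on $(x,V_s)$, obeys the reflected rule.

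A dot denotes $-D\,\partial_\mu$, the response to a uniform decrease of $F$. Thus $\dot K=(y-x)K$. Put

$$\ell=\dot u/u=\langle u\rangle,\qquad \tilde\ell=\dot{\tilde u}/\tilde u,\qquad v=\langle u^2\rangle\ge\ell^2,$$

with $\tilde\ell(V_s)=0$. The function $\tilde\ell$ is the mirror average of $\tilde u$. The values $\ell(x)$ and $\tilde\ell(x)$ are also the mean distances from $x$ under the two densities. The classical passage time formulas (Siegert 1951; Lindner et al. 2003) read

$$M=\int_{V_r}^{V_s}u,\qquad \Sigma^2=2\int_{V_r}^{V_s}uv. \tag{3}$$

In particular $\dot M>0$. Differentiation gives

$$\ell'=1-\frac\ell u,\qquad v'=u-\frac vu,\qquad \dot v'=u\ell+\frac{v\ell-\dot v}{u}. \tag{4}$$

Checking the equation $k'=(g-k)/u$ with eqs. (2) and (4), we obtain

$$2\ell-u=\langle Fu^2\rangle,\qquad \dot v-v\ell=\langle v(2\ell-u)\rangle. \tag{5}$$

In the same way, $2\tilde\ell-\tilde u$ is the mirror average of $F\tilde u^2$.

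**Lemma 1.** *There are points $x_-<x_0<x_+\le V_s$, with $x_-<V_*\le x_+$, such that $\tilde u$, $\xi$ and $u$ increase strictly up to $x_-$, $x_0$ and $x_+$, respectively, and decrease strictly afterwards. We have $\tilde u>u$ below $x_0$ and $\tilde u<u$ above it. Let $x_1$ be the largest $x\le V_*$ with $F(x)\ge0$. Then $x_-<x_1$, and*

$$v\le2\ell^2,\qquad \dot v>v\ell\qquad\text{on }(-\infty,x_1]. \tag{6}$$

*Proof.* The monotonicity of $F$ on each branch gives $Fu<1$ on $(-\infty,V_*]$ and $F\tilde u<1$ on $[V_*,V_s]$. With $\Phi'=F$ we have

$$(e^{\Phi}u')'=-e^{\Phi}F'u,\qquad (e^{-\Phi}\tilde u')'=e^{-\Phi}F'\tilde u.$$

Hence $u'$ and $\tilde u'$ each change sign at most once, from positive to negative. Since $\tilde u\to0$ at $-\infty$, the maximum $x_-$ of $\tilde u$ is finite.

On $(-\infty,x_-]$ we have $F\tilde u\ge1>Fu$, so $F>0$ and $\tilde u>u$. On $[x_+,V_s]$ we have $\tilde u<u$, by the reflected argument or because $\tilde u(V_s)=0$. In between, $\tilde u-u$ decreases strictly. This defines $x_0$.

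On $(-\infty,x_1]$, eq. (5) gives $u<2\ell$ and then $\dot v>v\ell$. Since $u$ increases there, $v\le u\ell\le2\ell^2$. ∎

It follows that $\ell<u$ on $(-\infty,x_+]$. Likewise, $\tilde\ell<\tilde u$ on $[x_-,V_s)$, and $\tilde\ell$ decreases there.

**Voltage windows**

For a window $[\alpha,\omega]\subset[V_r,V_s]$ define

$$m=\xi(\alpha)+\int_\alpha^\omega\tilde u=\xi(\omega)+\int_\alpha^\omega u, \tag{7}$$

$$Q=\Big(\xi v+\frac{\xi^2}2\Big)(\alpha)+\int_\alpha^\omega\tilde u\,\xi=\Big(\xi v+\frac{\xi^2}2\Big)(\omega)+\int_\alpha^\omega uv. \tag{8}$$

The two forms agree because $\xi'=\tilde u-u$ and $(\xi v+\xi^2/2)'=\tilde u\xi-uv$. For the full window, $m=M$ and $2Q=\Sigma^2$. Differentiating in $\omega$ verifies that

$$2Q=m^2+2X-2Y,\qquad X=\xi(\alpha)v(\alpha),\qquad Y=\iint_{\alpha<x<y<\omega}u(x)\tilde u(y)\,dx\,dy. \tag{9}$$

The Poisson level is thus $X=Y$.

Put $\Lambda=\dot m/m$, $q=Q/m$ and

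$$\Psi=\dot Q-2\Lambda Q.$$

The sign of $\Psi$ is the sign of the response of $Q/m^2$. Equations (7) and (8) give

$$-\partial_\alpha\Psi=u\,\big[\dot v-v\ell+2(q-v)(\Lambda-\ell)\big]\quad\text{at }\alpha, \tag{10}$$

$$\partial_\omega\Psi=\tilde u\,\big[\xi\ell+2(q-\xi)(\Lambda-\tilde\ell)\big]\quad\text{at }\omega. \tag{11}$$

We call a window with $\alpha<\omega$ *admissible* if $\alpha\ge x_-$ or $\xi(\omega)\le\xi(\alpha)$. Every admissible window satisfies

$$\tilde u\ge\tilde u(\omega)\ \text{ on }[\alpha,\omega],\qquad \tilde u\le\tilde u(\omega)\ \text{ on }[\omega,V_s]. \tag{12}$$

This is clear if $\alpha\ge x_-$. Otherwise $\omega>x_0$, and (12) follows from Lemma 1 and $\tilde u(\alpha)\ge\sqrt{\xi(\alpha)}\ge\sqrt{\xi(\omega)}\ge\tilde u(\omega)$.

**Lemma 2.** *(i) If $\alpha\le x_-$, $\alpha<\omega$ and $\xi(\alpha)=\xi(\omega)$, then $\partial_\alpha\Psi\le0$. (ii) For every admissible window, $\partial_\omega\Psi\ge0$.*

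*Proof.* Write $t=\xi(\omega)$.

(i) We have $u(\alpha)\le\sqrt t\le u(\omega)$, so $u\ge u(\alpha)$ on the window. Also $\ell(\alpha)\le u(\alpha)$ and $v(\alpha)\le u(\alpha)^2$. By the mixing rule, $\ell\ge\ell(\alpha)$ and $v\ge v(\alpha)$ on the window. The second forms of (7) and (8) now give $\Lambda\ge\ell(\alpha)$ and $q\ge v(\alpha)$. The claim follows from (6) and (10).

(ii) By (12) and the reflected mixing rule, $\tilde\ell\ge\tilde\ell(\omega)$ on the window. The first form of (7) then gives $\Lambda\ge\tilde\ell(\omega)$. This settles the case $q\ge t$. For $q<t$ it suffices, by (11), to prove

$$2q\ge t\qquad\text{and}\qquad \Lambda-\tilde\ell(\omega)\le\ell(\omega). \tag{13}$$

For the first inequality, note that

$$2Q-tm\ge\xi(\alpha)\,[\xi(\alpha)-t]+\int_\alpha^\omega\tilde u\,(2\xi-t).$$

If $\xi(\alpha)\ge t$, then $\xi\ge t$ on the window and the right side is nonnegative.

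Otherwise $\alpha\ge x_-$. Let $x'\le x_0$ be the first point of the window with $\xi=t$. The integrand is nonnegative beyond $x'$. On $[\alpha,x')$ we can write $\tilde u\,dx=k(\xi)\,d\xi$, where $k=(1-u/\tilde u)^{-1}\ge1$ is increasing by Lemma 1. Extend $k$ by the value 1 on $[0,\xi(\alpha))$. The right side is then at least $\int_0^t(2z-t)k(z)\,dz$, which is nonnegative because $k$ is nondecreasing.

For the second inequality, put

$$\lambda=\frac1m\Big[t\,\ell(\omega)+\int_\alpha^\omega u\ell\Big].$$

Then $\Lambda=\lambda+(t/m)\tilde\ell(\omega)\le\lambda+\tilde\ell(\omega)$, so we need only show $\lambda\le\ell(\omega)$. If $\ell\le u$ on the window, this holds because $\ell$ is nondecreasing there.

Otherwise $\ell>u$ at some point of the window, which must lie beyond $x_+$. The mixing rule gives $\ell(\omega)\ge u(\omega)\ge\sqrt t$. On the other hand, Jensen's inequality, $\ell^2\le v$ and (8) give $\lambda^2\le q<t$. ∎

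**Windows at or above the Poisson level**

**Lemma 3.** *Let the window be admissible with $X\ge Y$. Suppose that $\alpha\le x_1$ or that (A) holds. Then*

$$\frac{\dot X}X>\frac{\dot Y}Y\qquad\text{and}\qquad\frac{\dot X}X\ge\Lambda.$$

*Proof. Step 1: reduction.* For $x\in[\alpha,\omega)$ let $Z$ have density $K(x,\cdot)/\tilde u(x)$ on $(x,V_s)$. Put

$$p_x(y)=\mathbb P(Z\le y)=1-e^{-\int_x^y1/\tilde u},\qquad \beta(x)=\int_x^\omega p_x(y)\,\tilde u(y)\,dy.$$

The function $\beta$ is decreasing. Inserting $u(z)=u(\alpha)K(\alpha,z)+\int_\alpha^zK(x,z)\,dx$ into (9) gives

$$Y=\xi(\alpha)\beta(\alpha)+\int_\alpha^\omega\tilde u\,\beta. \tag{14}$$

Lowering $F$ tilts the law of $Z$ exponentially. With $p=p_x(y)$ we therefore have $\dot p/p=\mathbb E[Z\mid Z\le y]-\mathbb EZ$. Since $\tilde\ell(y)=\mathbb E[Z-y\mid Z>y]$, the logarithmic response of $p_x(y)\tilde u(y)$ is

$$h(x,y)=p\,\tilde\ell(y)-(1-p)\,\mathbb E[y-Z\mid Z\le y]. \tag{15}$$

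We have $\dot X/X=(\ell+\tilde\ell+\dot v/v)(\alpha)$. By (14) and (7), it suffices to show that $\dot v(\alpha)>0$ and that, for $\alpha\le x<y<\omega$,

$$h(x,y)<\frac{\dot v(\alpha)}{v(\alpha)},\qquad \tilde\ell(y)\le\ell(\alpha)+\tilde\ell(\alpha). \tag{16}$$

*Step 2: the case $\alpha\le x_1$.* Here $\dot v(\alpha)>0$ by (6). From $X\ge Y$, (14) and (6) we get

$$\beta(x)\le\beta(\alpha)<v(\alpha)\le2\ell(\alpha)^2. \tag{17}$$

Use $P=p_x(z)$ as the variable of integration, so that $dz=\tilde u\,dP/(1-P)$. Write $\beta(x)=\beta_1+\beta_2$, where $\beta_1$ and $\beta_2$ are the integrals of $P\tilde u^2/(1-P)$ over $[0,p]$ and $[p,p_x(\omega)]$. Set

$$c=\tilde u(\omega),\qquad \theta=\frac{1-p_x(\omega)}{1-p}\in[0,1],\qquad g=\int_0^p\frac{P\,dP}{1-P}=\sum_{n\ge2}\frac{p^n}n.$$

We have $\int_p^{p_x(\omega)}(1-P)P^{-1}\,dP\le(1-p)^2(1-\theta^2)/(2p)$. The Cauchy–Schwarz inequality inside the window, and (12) beyond it, yield

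$$p\,\tilde\ell(y)=\frac p{1-p}\int_p^1\tilde u\,dP\le\sqrt{(1-\theta^2)\beta_2/2}+p\theta c. \tag{18}$$

Equation (12) also gives

$$\mathbb E[y-Z\mid Z\le y]=\frac1p\int_0^p\frac{P\tilde u}{1-P}\,dP\ge\frac{cg}p,\qquad \beta_1\ge c^2g.$$

Now let

$$j=p-\frac{(1-p)g}p=\sum_{n\ge1}\frac{p^n}{n(n+1)}.$$

The coefficient of $p^n$ in $j^2$ is a sum of $n-1$ terms $1/[ik(i+1)(k+1)]$ with $i+k=n$. Each is at most $1/[2n(n-1)]$. Hence $j^2\le g/2$, and $cj\le\sqrt{\beta_1/2}$.

Inserting these bounds in (15) and using $\theta\le1$, we find

$$h\le\sqrt{(1-\theta^2)\beta_2/2}+\theta cj\le\sqrt{(1-\theta^2)\beta_2/2}+\theta\sqrt{\beta_1/2}\le\sqrt{\beta(x)/2}.$$

By (17) and (6), $h<\ell(\alpha)<\dot v(\alpha)/v(\alpha)$.

For the second part of (16), take $x=\alpha$. By (12), $\tilde\ell(\alpha)\ge pc+(1-p)\tilde\ell(y)$. Equations (18) and (17) then give

$$\tilde\ell(y)-\tilde\ell(\alpha)\le p\tilde\ell(y)-pc\le\sqrt{\beta_2/2}<\ell(\alpha).$$

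*Step 3: the case $\alpha>x_1$, under (A).* The second part of (16) holds because $\tilde\ell$ decreases beyond $x_-$.

If $F(V_*)\ge0$, put $x_2=x_1=V_*$. Otherwise let $x_2$ be the zero of $F$ above $V_*$, or $V_s$ if there is none. We claim that

$$\tilde\ell(x_2)\le\ell(x_1). \tag{19}$$

This is trivial if $x_2=V_s$. Otherwise $F(x_1)=F(x_2)$, and by (A) the ratio $K(x_2,x_2+t)/K(x_1-t,x_1)$, extended by zero for $t>V_s-x_2$, is nonincreasing in $t$. This orders the two mean distances.

Put $\kappa=\tilde\ell(\max\{\alpha,x_2\})$. We show that $h\le\kappa<\dot v(\alpha)/v(\alpha)$.

If $y\ge x_2$, then $h\le\tilde\ell(y)\le\kappa$. If $y<x_2$, then $F\le0$ on $[x,x_2]$. On $[x,y]$ the density of $Z$ is therefore at most its value $(1-p)/\tilde u(y)$ at $y$. Consequently

$$(1-p)\,\mathbb E[y-Z\mid Z\le y]\ge p\,\tilde u(y)/2,\qquad\text{so}\qquad h\le\frac p2\,(2\tilde\ell-\tilde u)(y).$$

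Recall that $2\tilde\ell-\tilde u$ is the mirror average of $F\tilde u^2$, and $F\le0$ on $[y,x_2]$. The reflected mixing rule bounds $(2\tilde\ell-\tilde u)(y)$ by $2\tilde\ell(x_2)=2\kappa$. Thus $h\le\kappa$ in both cases.

Next, $u(x_1)\ge\ell(x_1)\ge\kappa$ by (19). We have $x_+\ge x_2$, because $x_+\ge V_*$ and $u'\ge1$ wherever $F\le0$. If $\alpha>x_+$, it follows that $u(\alpha)>\tilde u(\alpha)>\tilde\ell(\alpha)=\kappa$. By Lemma 1, $u\ge\kappa$ on all of $[x_1,\alpha]$ in every case. The mixing rule gives $\ell\ge\kappa$ there too. Equation (4) gives

$$(\dot v-\kappa v)'=\frac{u^2(\ell-\kappa)+v\ell-(\dot v-\kappa v)}u.$$

The function $\dot v-\kappa v$ is positive at $x_1$ by (6), so it stays positive up to $\alpha$. ∎

**Changing the noise at constant spike rate**

Synaptic inhibition changes $\sigma$ as well as $\mu$, so we need an auxiliary comparison. For the LIF and EIF models, $M$ decreases smoothly from $\infty$ to $0$ as $\mu$ increases. Each curve of constant rate is therefore a smooth graph over $\sigma>0$.

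**Lemma 4.** *For the LIF model, and for the EIF model with $V_r\le V_T-3\Delta_T$, the CV increases strictly with $\sigma$ along each curve of constant rate.*

*Proof.* The LIF case is the result of Vilela and Lindner (2009, Section 4.2.2). Consider the EIF model.

Let $\delta$ denote the derivative with respect to $\log D$ along the curve. Then $\delta F=-(F+c)$ for a constant $c$. Since times were multiplied by $D$, the constraint is $\delta M=M$. We must show $\delta Q>2Q$, where $Q=\Sigma^2/2$. Put

$$\varphi(x)=\int_{V_r}^xu,\qquad \eta=\frac{2(\delta\varphi-\varphi)}u,\qquad \chi=1+\eta',\qquad \mathcal D=\delta-\frac\eta2\,\partial_x.$$

Then $\eta(V_r)=\eta(V_s)=0$, so $\chi$ has mean 1 on $[V_r,V_s]$. All functions below grow at most polynomially at $-\infty$.

We have $\mathcal Du=u(1+\chi)/2$. Applying $\mathcal D$ to $v'=u-v/u$ gives $(\mathcal Dv)'=u+(\chi v-\mathcal Dv)/u$. Hence $\mathcal Dv-v=\langle\chi v\rangle$, and an integration by parts yields

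$$\delta Q-2Q=\int_{V_r}^{V_s}u\,\langle\chi v\rangle.$$

It suffices to show that $\chi$ has no zero below $V_s$.

Suppose that $\chi(x_c)=0$ with $x_c<V_s$. Put $\theta=x_c+\eta(x_c)$ and $\zeta=[u\,(x+\eta-\theta)]'$. Then $\zeta(x_c)=0$ and $\zeta=2\delta u-u+(x-\theta)u'$. By (2),

$$\zeta'+F\zeta=uH,\qquad H=F+2c-(x-\theta)F'.$$

Thus $\zeta=u\langle H\rangle$, and

$$u(V_s)(V_s-\theta)=\int_{x_c}^{V_s}\xi H,\qquad u(V_r)(V_r-\theta)=\int_{x_c}^{V_r}\zeta. \tag{20}$$

The function $H$ increases strictly up to $\theta$ and then decreases strictly. It takes both signs below $x_c$, because $\zeta(x_c)=0$. If $H(x_c)<0$, then $\theta<x_c$ and $H<0$ beyond $x_c$, which contradicts the first identity in (20). Hence $H(x_c)\ge0$. It follows that $H(-\infty)<0$ and that $\zeta\le0$ below $x_c$.

The second identity now gives $\theta\le V_r$. This is immediate if $V_r\le x_c$. If instead $x_c<V_r<\theta$, then $H$ and $\zeta$ would be positive on $(x_c,V_r]$, a contradiction.

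Explicitly, $H=H(-\infty)+H_0$, where

$$H_0(x)=(g_L/D)\,e^{(x-V_T)/\Delta_T}(\theta+\Delta_T-x).$$

In particular $x_c<\theta+\Delta_T<V_T$.

For $d=V_T-x>0$ we have $F<1/u(x)$ on $[x,V_T]$. Therefore $\tilde u\ge u(1-e^{-d/u})$ at $x$, and $\xi'/\xi=1/u-1/\tilde u\ge-1/d$. So $\xi/(V_T-x)$ is nondecreasing. Let $C$ be its value at $\theta+\Delta_T$, where $H_0$ changes sign. Then

$$0<\int_{x_c}^{V_s}\xi H\le\int_{-\infty}^{V_T}\xi H_0\le C\int_{-\infty}^{V_T}(V_T-x)H_0\,dx=\frac{Cg_L\Delta_T^2}D\,(\theta+3\Delta_T-V_T)\le0,$$

which is impossible. ∎

**Slow adaptation**

We return to physical time and to the full system (1), with the LIF or EIF nonlinearity. Fix $\mu$, $\sigma$, $a\ge0$ and $B=b\tau_w\ge0$. Both variables are frozen during refractory periods. We may therefore delete these periods and add $T_{\rm ref}$ to each ISI afterwards.

Let $\rho_w$ be the stationary voltage law and $M_w$ the mean passage time of the non-adapting neuron with mean input $\mu-w$. Let $K_w$ be its kernel. The density of $\rho_w$ at $x$ is proportional to $\int_{\max(x,V_r)}^{V_s}K_w(x,y)\,dy$. The steady-state currents of the averaged model form the closed set

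$$\mathcal W=\{w:\ w=a(\rho_w(V)-E_w)+B/M_w\}, \tag{21}$$

where $\rho_w(\cdot)$ denotes the mean under $\rho_w$.

**Lemma 5.** *Let $\mathrm{CV}_{\tau_w}$ be the ISI CV of any stationary solution of (1). Then*

$$\liminf_{\tau_w\to\infty}\mathrm{CV}_{\tau_w}\ge\inf_{w\in\mathcal W}\mathrm{CV}(\mu-w,\sigma).$$

*Proof. Moment bound.* Put $\Delta V=V_s-V_r$ and $B'=B/\Delta V$. The variables $y=(V_r-V)_+$ and $z=w+B'V/\tau_w$ do not jump at spikes, and

$$\tau_w\,dz=A\,dt+B'\sigma\,dW,\qquad A=a(V-E_w)-w+B'[f(V)+\mu-w].$$

We have $V=-y+O(1)$ and $f(V)=g_Ly+O(1)$. With $c=a+g_L(1+B')$, the drift of $(cy^2+\tau_wz^2)/2$ is

$$-cg_Ly^2+g_L(1+2B')\,yw-(1+B')w^2+O(1+y+|w|)+O\big((1+y^2+w^2)/\tau_w\big).$$

The quadratic form is negative definite. For large $\tau_w$ the drift is thus at most $C-\varepsilon(y^2+w^2)$, with constants independent of $\tau_w$. Averaging over time and truncating gives $\mathbb E(y^2+w^2)\le C/\varepsilon$ in every stationary state.

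It suffices to consider a sequence $\tau_w\to\infty$ along which the stationary laws converge weakly to some $\pi$. Expectations of continuous functions of linear growth then converge too.

*The limit law.* Let $\zeta(V)$ be bounded and continuous, and let $k\in C_c^1(\mathbb R)$. Define

$$G(V,w)=\frac{k(w)}D\int_{V_r}^Vdx'\int_{-\infty}^{x'}K_w(x,x')\,[\zeta(x)-\rho_w(\zeta)]\,dx.$$

This function vanishes at $V_r$ and at $V_s$, so it does not jump at spikes. It satisfies

$$DG_{VV}+(f+\mu-w)G_V=k(w)\,[\zeta-\rho_w(\zeta)].$$

Moreover, $G_V$ is bounded and $|G|+|G_w|=O(1+|V|)$. Itô's formula and stationarity give $\mathbb E\,k(w)[\zeta(V)-\rho_w(\zeta)]=O(1/\tau_w)$. Hence $\pi=\rho_w(dV)\,\bar\pi(dw)$ for some law $\bar\pi$.

Applying Itô's formula to a primitive of $k$, evaluated at $z$, gives $\mathbb E\,k(z)A=O(1/\tau_w)$. So $\rho_w(A)=0$ for $\bar\pi$-almost every $w$. The stationary voltage balance reads $\rho_w(f+\mu-w)=\Delta V/M_w$. Thus $\bar\pi$ is supported on $\mathcal W$.

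The same balance in the full system shows that its spike rate, $\nu_{\tau_w}=\mathbb E(f+\mu-w)/\Delta V$, converges to $\nu=\int M_w^{-1}\,d\bar\pi\in(0,\infty)$.

*The intervals.* A stationary path returns to some bounded set at arbitrarily late times. From there it has a uniformly positive chance of firing within unit time, so spiking never ceases. Let $T$ be a stationary ISI and $R$ the waiting time from a fixed instant to the next spike. The Palm inversion formula (Daley and Vere-Jones 2008) gives

$$\mathbb ET=1/\nu_{\tau_w},\qquad \mathbb ET^2=2\,\mathbb ER/\nu_{\tau_w}.$$

Couple the initial states so that they converge almost surely, and use the same Wiener process for all $\tau_w$. Before the first spike, the paths converge locally uniformly to the path with frozen $w$. Hence $\liminf R$ is at least the waiting time of that path. Let $T_w$ denote the passage time from $V_r$ with frozen $w$. Fatou's lemma gives

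$$\liminf\mathbb ER\ge\int\frac{\mathbb ET_w^2}{2M_w}\,d\bar\pi.$$

With the probability measure $d\pi^0=d\bar\pi/(\nu M_w)$ we conclude that

$$\mathbb ET\to\int M_w\,d\pi^0,\qquad \liminf\mathbb ET^2\ge\int\mathbb ET_w^2\,d\pi^0.$$

Let $c_*$ be the infimum in the statement. On $\mathcal W$ we have $\mathbb E(T_w+T_{\rm ref})^2\ge(1+c_*^2)(M_w+T_{\rm ref})^2$. Integration against $\pi^0$ and Jensen's inequality finish the proof. ∎

## Results

**Hyperpolarization increases variability up to the Poisson level**

We first consider a neuron without adaptation whose mean input is lowered at fixed noise.

**Theorem 1.** *Assume (U). Assume also either (A), or that $V_r\le V_*$ and $f(V_r)+\mu\ge0$. Then, for every $\sigma>0$,*

$$\frac{\partial_\mu\Sigma}{\partial_\mu M}>\min\Big\{1,\frac\Sigma M\Big\}. \tag{22}$$

*Consequently, for every $T_{\rm ref}\ge0$,*

$$\mathrm{CV}(\mu,\sigma)\le1\quad\Longrightarrow\quad\partial_\mu\mathrm{CV}(\mu,\sigma)<0.$$

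*Proof.* The alternative to (A) says that $V_r\le x_1$. The full window is admissible because $\xi(V_s)=0$.

Suppose first that $\Sigma\ge M$, that is, $X\ge Y$. Equation (9) and Lemma 3 give

$$\Sigma\dot\Sigma=M\dot M+\dot X-\dot Y>M\dot M+\Lambda(X-Y)=\dot M\,\frac{M^2+\Sigma^2}{2M}\ge\Sigma\dot M.$$

Suppose next that $\Sigma<M$, that is, $X<Y$. We shrink the full window continuously in three stages, omitting the first two if $V_r\ge x_-$.

1. Lower $\omega$ until $\xi(\omega)=\xi(V_r)$.
2. Raise $\alpha$ to $x_-$, while lowering $\omega>x_0$ so that $\xi(\omega)=\xi(\alpha)$.
3. Lower $\omega$ to $\alpha$.

Every window of positive length on this path is admissible. The second stage is a $C^1$ curve, because $\xi'\ne0$ away from $x_0$. By Lemma 2, $\Psi$ does not increase along the path.

At the end of the path $Y=0<X$. So some window of positive length on it has $X=Y$. For this window $2Q=m^2$, and (9) gives $\Psi=\dot X-\dot Y$. Its left edge is at most $\max\{V_r,x_-\}$, so Lemma 3 applies and $\Psi>0$.

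Hence $\Psi>0$ for the full window. This is the inequality $\dot\Sigma/\Sigma>\dot M/M$, and (22) is proved.

Finally, the response of the CV has the sign of $\dot\Sigma-\mathrm{CV}\,\dot M$. If $\mathrm{CV}\le1$, then $\mathrm{CV}\le\min\{1,\Sigma/M\}$, so this sign is positive. ∎

Under (U) and (A), the function $\min\{\mathrm{CV},1\}$ is therefore nonincreasing in $\mu$, and strictly decreasing wherever $\mathrm{CV}<1$. A neuron with $\mathrm{CV}<1$ is made more irregular by a constant hyperpolarizing current of any size.

**The Poisson level is the exact limit**

**Theorem 2.** *For every LIF or EIF neuron and every $\sigma>0$ there is a unique $\mu_P$ with $\mathrm{CV}(\mu_P,\sigma)=1$. On $[\mu_P,\infty)$ the CV decreases strictly from 1 to 0. For $\mu<\mu_P$ it exceeds 1, and it tends to 1 as $\mu\to-\infty$. In particular, for every $\varepsilon>0$ there are inputs with $\mathrm{CV}<1+\varepsilon$ at which hyperpolarization lowers the CV.*

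*Proof.* As $\mu\to\infty$ we have $\sup u=O(1/\mu)$, and $M$ is of order $1/\mu$. By (3), $\mathrm{CV}^2=O(1/\mu)$.

Now let $k=-\mu/D\to\infty$. On $[V_r-1,V_s]$ we have $F=-k+O(1)$. Hence $u(V_r)$ and $\tilde u(V_r)$ grow at least exponentially in $k$, and $\tilde u$ decreases on $[V_r,V_s]$. By (7), $M\sim\xi(V_r)$.

Since $F(V_r-t)=g_Lt/D-k+O(1)$ uniformly in $t\ge0$, comparison with Gaussian densities shows that $\ell(V_r)$ is of order $k$. From $\ell^2\le v\le u\ell$ at $V_r$ we obtain

$$\frac XM\sim v(V_r)\to\infty,\qquad \frac X{M^2}\le\frac{\ell(V_r)}{\tilde u(V_r)}\to0.$$

As $F<0$ on the full window, $p_x(y)\tilde u(y)\le\int_x^yK(z,y)^{-1}dz\le y-x$. So $\beta$ is bounded, and $Y=O(M)$ by (14).

Equation (9) now gives $\Sigma/M\to1$, and $\Sigma>M+T_{\rm ref}$ for large $k$. The remaining assertions follow from Theorem 1 and the mean value theorem. ∎

**Effects of synaptic inhibition**

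In the diffusion approximation, additional inhibitory input lowers $\mu$ and raises $\sigma$. The next result covers every such change that does not raise the spike rate.

**Theorem 3.** *Consider a non-adapting LIF neuron, or a non-adapting EIF neuron with $V_r\le V_T-3\Delta_T$. Suppose that $\mathrm{CV}(\mu,\sigma)<1$. If $(\mu',\sigma')\ne(\mu,\sigma)$ satisfies*

$$\sigma'\ge\sigma\qquad\text{and}\qquad r_\infty(\mu',\sigma')\le r_\infty(\mu,\sigma),$$

*then $\mathrm{CV}(\mu',\sigma')>\mathrm{CV}(\mu,\sigma)$.*

*Proof.* Raise the noise from $\sigma$ to $\sigma'$ along the curve of constant rate. The mean input reached is at least $\mu'$, because the rate increases with the mean input. Then lower the mean input to $\mu'$. By Lemma 4 and Theorem 1, $\min\{\mathrm{CV},1\}$ does not decrease on either leg, and it increases strictly as long as $\mathrm{CV}<1$. ∎

The neuron of Ladenbauer et al. (2014) has $V_T-V_r=20$ mV and $3\Delta_T=4.5$ mV, so it meets the reset condition. The origin of the input plays no role. Theorem 3 thus also compares two asynchronous states of a recurrent network in the diffusion approximation, whenever they satisfy its hypotheses.

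**Effects of slow adaptation currents**

The last result concerns the stochastic system (1) itself, in which $w$ fluctuates and successive ISIs are dependent.

**Theorem 4.** *Consider the adaptive LIF or EIF neuron with fixed $a\ge0$ and $B=b\tau_w\ge0$. Suppose that the neuron without adaptation has $\mathrm{CV}(\mu,\sigma)<1$, and that all steady-state currents are outward, $\mathcal W\subset(0,\infty)$. Then there are $\varepsilon>0$ and $\tau_0$ such that, for $\tau_w\ge\tau_0$, every stationary solution of (1) satisfies*

$$\mathrm{CV}_{\tau_w}\ge\mathrm{CV}(\mu,\sigma)+\varepsilon.$$

*The condition on $\mathcal W$ holds whenever $a+B>0$ and*

$$\mu\ge g_L(V_r-E_L),\qquad \sigma<\sqrt{\pi g_L}\,(V_r-E_w). \tag{23}$$

*Proof.* Since $\mathcal W$ is closed, it lies in $[w_*,\infty)$ for some $w_*>0$. By Theorem 1, every $w\in\mathcal W$ satisfies

$$\mathrm{CV}(\mu-w,\sigma)\ge\min\{1,\mathrm{CV}(\mu-w_*,\sigma)\}>\mathrm{CV}(\mu,\sigma).$$

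Lemma 5 gives the first assertion.

Now assume (23) and let $w\le0$. For $V<V_r$ the drift satisfies $f(V)+\mu-w\ge g_L(V_r-V)$. Under $\rho_w$, conditioned on $V<V_r$, the distance $V_r-V$ is therefore stochastically smaller than a half-normal variable with density proportional to $e^{-g_Lt^2/\sigma^2}$. Hence

$$\rho_w(V)\ge V_r-\sigma/\sqrt{\pi g_L}>E_w.$$

The right side of the equation in (21) is then positive, so $w\notin\mathcal W$. ∎

The case $B=0$ is purely subthreshold adaptation. For the parameters of Ladenbauer et al. (2014), condition (23) holds for $\mu\ge-0.25$ mV/ms and $\sigma\le3.9$ mV/$\sqrt{\rm ms}$, at any adaptation strength.

## Discussion

We have shown that, under conditions (U) and (A), a hyperpolarizing current increases ISI variability at every operating point with $\mathrm{CV}\le1$. For leaky and exponential neurons no larger constant is possible. Theorems 3 and 4 give conditions under which the effects of inhibition and subthreshold adaptation found numerically by Ladenbauer et al. (2014) are guaranteed. Theorem 2 shows that the underlying mechanism does not act in the same direction for all inputs.

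**Methodological aspects**

The moment formulas (3) are classical. For $\omega=V_s$, the function $\beta$ is the mean transition path time of reaction rate theory (Hummer 2004). Lemma 5 follows the usual test function approach to stochastic averaging (Khasminskii 1968; Kurtz 1992), arranged so that the resets contribute no jump terms and the averaged steady state need not be unique. Lemma 4 carries the constant-rate comparison of Vilela and Lindner (2009) over to the EIF model.

The main new ingredient is the family of windows in Lemmas 2 and 3. At low spike rates the mean and the standard deviation of the ISIs nearly coincide, and separate estimates of them cannot resolve the sign of the response. Equation (9) removes their common part exactly.

**Effects on ISI variability**

Theorem 1 explains where the known non-monotonic behavior can occur. Every local extremum of the CV as a function of the mean input, including the maximum described for the LIF model (Barbieri and Brunel 2007; Vilela and Lindner 2009), must lie strictly above 1. The same holds for all neurons satisfying (U) and (A).

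Spike-triggered adaptation can regularize firing at realistic time constants (Ladenbauer et al. 2014). Theorem 4 shows that, below the Poisson level and for outward currents, this effect disappears as $\tau_w\to\infty$ at fixed $b\tau_w$. This agrees with the way Ladenbauer et al. reconciled their findings with those of Schwalger et al. (2010), who treated the current as constant within an ISI.

Our results assume white, current-based input. With conductance-based, temporally correlated input, inhibition can make firing more regular (Barta and Kostal 2021). We have not obtained an explicit value of $\tau_0$ in Theorem 4. We also leave open whether convexity of $f$ can replace (A) for arbitrary resets, and whether the CV has only one maximum above the Poisson level.
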